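# A Note on the Expressive Power of Tidy Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tidiness and weak tidiness are syntactic conditions under which a definite program may be run without the occur-check. We ask what is lost by writing only such programs. Suppose that a program, under the Prolog selection rule, needs no occur-check for the atomic queries that respect a given mode of a predicate. We show that, for this predicate, it has the same computed answers and the same universal termination as a weakly tidy program of four clauses. The clauses are binary (they have at most one body atom), and two of them are recursive. For linear atomic queries no assumption on the original program is needed, and the new program is tidy. The number two is optimal: for well-3-moded, weakly tidy binary programs with one recursive clause, termination and existence of an answer are decidable for atomic queries respecting the modes. This extends a known decidable case of cycle unification.

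## 1 Introduction

Prolog omits the occur-check, and several syntactic conditions guarantee that this does no harm. Drabent [Dra21] generalized those of Apt and Pellegrini [AP94] to *tidy* programs. By weakening the underlying notion of NSTO (not subject to occur-check), he also obtained further conditions, including that for *weakly tidy* programs. A program may violate all of them and still not need the occur-check. Can it then be rewritten so that it satisfies them? Or do the conditions exclude some behaviours, and not only some program texts?

We show that the rewriting is always possible when the queries are specified by a mode. We also characterize the programs that may need the occur-check but are equivalent to one that does not. For linear queries these are all the definite programs. The closest earlier result is the transformation of [AP94]. It applies to every program, but its output calls a built-in unification *with* the occur-check. Ours produces a pure program.

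The conditions do have a price. Among unrestricted programs, one recursive binary clause, a fact and a query have the power of Turing machines [DLPRW96]. Existence of an answer for such programs (the *cycle unification* problem) is undecidable [DLR93, HW93]. It is known to be decidable when the query and the fact are ground [Sch88] or linear [Dev90], and when three of the four atoms are linear [DLR93]. We show that it is decidable under each syntactic condition of [Dra21], which strictly extends the last of these results. Thus tidy binary programs need two recursive clauses to be universal.

### Preliminaries

We follow the terminology of [Apt97]. Programs are finite and definite. The alphabet has infinitely many symbols of each arity. A selection rule selects an atom in every nonempty query. Derivations employ correct unification, and LD refers to the Prolog selection rule. An expression is *linear* if no variable occurs in it twice.

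An *i-solution* of an equation set is a solution in possibly infinite terms. The Martelli–Montanari algorithm (MMA) preserves i-solutions, and its version MMA⁻ without the occur-check fails exactly when there is none [Dra21, Section 3.1]. So MMA⁻ is sound for an equation set iff the set is unifiable or has no i-solution. We call such sets **safe**.

A program with a query is *safe* under a selection rule if, throughout the SLD-tree, each equation between a selected atom and a standardized apart clause head is safe. Requiring instead that the occur-check never succeeds in any run (respectively, in some one run) of MMA on each such equation defines *occur-check free* (respectively, *weakly occur-check free*) programs. Both properties imply safety [Dra21, Section 3.2].

A *moding* declares each argument position to be *ground*, *input* or *output*. We write $p(g;s;t)$ for an atom whose positions of these three kinds hold the sequences $g,s,t$. A clause is *binary* if it has at most one body atom. It is *recursive* if it lies on a cycle of the predicate dependency graph.

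**Definition 1.** A clause $p(g;s;t)\gets q(g';s';t')$ is **g-tidy** if

- (T0) each variable of $g'$ occurs in $g$,

and each variable not occurring in $g$

- (T1) occurs at most once in $s$,
- (T2) occurs at most once in $t'$,
- (T3) does not occur both in $s$ and in $t'$,
- (T4) does not occur both in $s'$ and in $t'$.

For a fact, $g',s',t'$ are empty. An atomic query is treated as a clause with $g,s,t$ empty. A **call** is a g-tidy atomic query. An atom is **good** if it is g-tidy as a fact.

So $p(g;s;t)$ is a call if $g$ is ground and $t$ is linear and variable disjoint from $s$. It is good if each variable repeated in $s$ occurs in $g$.

Definition 1 only restates the conditions of [Dra21] for binary programs. Without ground positions, g-tidy means tidy. Without output positions, it means well-3-moded with weakly linear heads. In general it means well-3-moded and weakly tidy. (In the 3-moding, the ground positions are $+$ and the others are $\bot$.) We use two known results.

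- A tidy program with a tidy query is occur-check free ([Dra21, Section 2.1], with a full proof in [Dra22]).
- A g-tidy program with a call is weakly occur-check free [Dra21, Appendix B].

A sequence $w$ of clauses is **feasible** for an atom $A$ if some LD-derivation for $A$ uses exactly these clauses, in this order. The feasible sequences correspond to the nodes of the LD-tree. The resulting instance of $A$ is the **partial answer** via $w$. If the derivation is a refutation, it is a *computed answer*. Answers are taken up to renaming.

Let $[A]$ be the set of ground instances of $A$; it determines $A$ up to renaming. Let $[A]_w$ consist of those members of $[A]$ that have an LD-derivation using ground instances of the clauses of $w$. By the lifting lemma, $w$ is feasible for $A$ iff $[A]_w\neq\emptyset$, and then $[A]_w=[B]$ for the partial answer $B$. If $A$ is an instance of $A'$, then clearly

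$$[A]_w=[A]\cap[A']_w. \tag{1}$$

## 2 Rewriting a program into a tidy one

In this section $P$ is an arbitrary program and $p$ is one of its predicates. Only $p$ is assumed to be moded, and "call" means a call with the predicate $p$. Let $A_0$ be the atom with predicate $p$ and distinct variables as arguments.

### 2.1 Necessary condition

We first show that the answers alone can force a program to be unsafe.

**Lemma 2.** Let $B$ be the partial answer of a program for an atom $A'$ via $w$. Let $A$ be an instance of $A'$, variable disjoint from $B$, such that $A\doteq B$ is not safe. Then the program with $A$ is not safe under the Prolog selection rule. If $w$ gives a refutation, then it is not safe under any selection rule.

*Proof.* Rename the clauses of $w$ apart. For each of them take the equation between its head and the atom it resolves, which is $A$ or a body atom of an earlier clause. Let $E$ be the set of these equations.

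By (1), $[A]_w=[A]\cap[B]=\emptyset$, so $E$ is not unifiable. The derivation for $A'$ provides a substitution that solves all the equations but the first, and maps the first head to $B$. Composing it with an i-solution of $A\doteq B$ gives an i-solution $\sigma$ of $E$.

Follow the SLD-tree for $A$, resolving each selected atom with the clause that $E$ assigns to it. Under the Prolog rule this processes $E$ in the order of $w$. If $w$ gives a refutation, then every atom has a clause assigned, so this can be done under any rule. As $E$ is not unifiable, at some point the processed equations have an mgu $\theta$, and for the next equation $e$ the instance $e\theta$ is not unifiable. Up to renaming, $\theta$ is produced by MMA, and hence $\theta\sigma=\sigma$. So $\sigma$ is an i-solution of $e\theta$, and $e\theta$ is not safe. □

**Proposition 3.**

1. If $P$ is safe with every call under the Prolog selection rule, then all partial answers of $P$ for $A_0$ are good.
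2. Assume that a program $P'$ has the same computed answers as $P$ for every call, and is safe with each call under some selection rule. Then all computed answers of $P$ for $A_0$ are good.

*Proof.* Let $B=p(g;s;t)$ be a partial answer of $P$ for $A_0$ that is not good. Let $\gamma$ replace the variables of $g$ by a constant. Take the call $A'=p(g\gamma;\bar Y;\bar Z)$, where $\bar Y,\bar Z$ are distinct new variables. By (1), $B\gamma$ is the partial answer for $A'$ via the same clauses.

Some variable $X$ occurs twice in $s\gamma$. Obtain $s^*$ from $s\gamma$ by replacing one occurrence of $X$ by $f(X)$, and then renaming each variable $V$ to a new variable $V'$. Then $A=p(g\gamma;s^*;\bar Z)$ is a call and an instance of $A'$. The equation $A\doteq B\gamma$ entails $X'\doteq X$ and $f(X')\doteq X$, so it is not unifiable. It has an i-solution, which maps all variables of $s^*$ and $B\gamma$ to $f(f(\ldots))$.

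For part 1, apply Lemma 2 to $P$. For part 2, let $B$ be a computed answer. Then $B\gamma$ is a computed answer of $P'$ for $A'$, and we apply Lemma 2 to $P'$. □

**Example 4.** The fact $empty(L,L)$ tests a difference list for emptiness. With both positions input, it is not good. So no program with the same answers is safe for all calls, whatever auxiliary predicates it uses.

### 2.2 A normal form

Now we show that the necessary condition is sufficient. A tidy program can interpret $P$ on a ground encoding of terms, occur-check included. However, it cannot encode its own query, as a pure program cannot test whether a term is a variable. So the interpreter is run on $A_0$. This alone would destroy termination, which usually depends on the actual query. We therefore keep the actual arguments in three *registers*, and pass the interpreter's bindings on to them as the derivation proceeds.

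A register is a term $z(L,R)$, where $L,R$ are lists. Its *entries* are the elements of the reverse of $L$, followed by those of $R$. A *configuration* is an atom $r(G;I;O)$ holding a ground, an input and an output register. If $p$ has no ground positions, the ground register is omitted throughout.

An **instruction** is a binary clause for $r$ of one of the following kinds. We show the affected registers of the head and of the body. Each other register is a separate variable, the same on both sides.

| | head | body |
|---|---|---|
| move | $z(L,[X\mid R])$ | $z([X\mid L],R)$ |
| move back | $z([X\mid L],R)$ | $z(L,[X\mid R])$ |
| swap | $z(L,[X,Y\mid R])$ | $z(L,[Y,X\mid R])$ |
| split | $z(L,[f(X_1,\ldots,X_n)\mid R])$ | $z(L,[X_1,\ldots,X_n\mid R])$ |
| merge within | $z(L,[X,X\mid R])$ | $z(L,[X\mid R])$ |
| merge across | $z(L,[X\mid R]),\ z(L',[X\mid R'])$ | $z(L,[X\mid R]),\ z(L',R')$ |

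Here $f$ ranges over the function symbols of $P$, including constants. Merging within the input register is *not* allowed. In merging across, the register that keeps $X$ is the left one of the two, in the order ground, input, output.

Each instruction is g-tidy. Indeed, its body is linear, the input register of its head is linear, and in the body each variable stands in the leftmost register in which it occurs in the head. Note also that the head and the body have the same variables. An instruction $H\gets H'$ is *applicable* to the instances $H\sigma$ of its head, and *rewrites* $H\sigma$ to $H'\sigma$.

For an atom $B=p(g;s;t)$, let $V(B)$ be the configuration whose registers list, without repetitions, the variables of $g$, the remaining variables of $s$, and the remaining variables of $t$. They are listed in the order of first occurrence, with each $L$ empty.

**Lemma 5.** Let $B$ and $B\theta$ be good atoms over the symbols of $P$. One can compute a sequence $\pi$ of instructions such that, for each ground instance $B\alpha$:

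- $\pi$ is applicable to $V(B)\alpha$ iff $B\alpha=B\theta\beta$ for some $\beta$;
- in that case the result is $V(B\theta)\beta$.

If $p$ has no input positions, then $\pi$ can be computed in polynomial time from a representation of $V(B)\theta$ as a directed acyclic graph (dag).

*Proof.* Let $K_0=V(B)\theta$. As $B\theta$ is good, a variable occurring twice in the input register of $K_0$ occurs in its ground register. Also, the leftmost register of $K_0$ in which a variable occurs is the register in which it is listed in $V(B\theta)$.

Moves and swaps can permute the entries of a register arbitrarily. Using them as needed, rewrite $K_0$ as follows. If there are two identical entries, not both in the input register, merge them. Otherwise split a largest non-variable entry. The total size of the entries decreases, so the process stops, and then all entries are variables.

No step changes the leftmost register in which a variable occurs, or adds occurrences to the input register. So a variable that is finally listed twice in the input register is also listed in the ground register, and a merge would still be possible. Hence the final entries are distinct, and a permutation yields $V(B\theta)$. Let $\pi$ be the instructions used, and $K_0,\ldots,K_m=V(B\theta)$ the configurations obtained.

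The head and the body of an instruction have the same variables. Therefore the $i$-th instruction rewrites a ground configuration $J$ to $K_i\beta$ iff $J=K_{i-1}\beta$. Thus $\pi$ rewrites $V(B)\alpha$ to $K_m\beta$ iff $V(B)\alpha=V(B)\theta\beta$, that is, iff $B\alpha=B\theta\beta$. Finally, whenever $\pi$ is applicable to $V(B)\alpha$, the lists of the result have the same lengths as those of $K_m$. As the entries of $K_m$ are distinct variables, the result is of the form $K_m\beta$.

Assume that there are no input positions. Then the input register stays empty, and at each split the entries are pairwise distinct. As a largest non-variable entry is split, it never reappears. So there is at most one split for each distinct subterm of $K_0$. The number of entries, and with it the number of merges, moves and swaps, is thus polynomial. All the comparisons can be made on the dag in polynomial time. □

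**Example 6.** Let $B=p(X;Y;Z)$ and $B\theta=p(f(U);\,g(U,W);\,h(W,W))$. Three splits turn the entries into $(U;\ U,W;\ W,W)$. Three merges leave $U$ in the ground register, $W$ in the input register, and nothing in the output register.

The next lemma reduces the number of clauses. (Its proof is in Appendix A.)

**Lemma 7.** Let a g-tidy program $P_1$ consist of a clause $A_0\gets r(e)$, clauses $r(h_l)\gets r(b_l)$ for $0\le l<k$, and a fact $r(h)$. Assume that $k\ge1$ and that each body variable occurs in the head of its clause. One can construct a g-tidy program of the same form with two recursive clauses, which has no ground positions if $P_1$ has none. For every instance of $A_0$ the two programs have the same computed answers, and the sizes of their LD-trees differ at most by a constant factor.

**Theorem 8.** From $P$ and a moding of $p$ one can construct a g-tidy program $P^*$ of four binary clauses, two of them recursive. It is tidy if $p$ has no ground positions. For every instance $A$ of $A_0$ the following hold.

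1. If all computed answers of $P$ for $A_0$ are good, then $P$ and $P^*$ have the same computed answers for $A$.
2. If all partial answers of $P$ for $A_0$ are good, then the LD-tree of $P^*$ with $A$ is finite iff that of $P$ with $A$ is.
3. If $p$ has no input positions, then both assumptions hold. Moreover, the number of nodes of the former tree is bounded by a polynomial, independent of $A$, in the number of nodes of the latter.

*Proof.* Consider a nondeterministic Turing machine $M$ without input, each transition of which may *issue* one instruction. It stores a sequence $w$ of clauses of $P$, initially empty, and a good atom $B$, initially $A_0$. It works in rounds of three steps.

- (a) It computes the LD-derivation for $A_0$ via $w$, using unification on dags with the occur-check. If there is no such derivation, it rejects. Otherwise the partial answer is an instance $B\theta$ of $B$.
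- (b) If $B\theta$ is good, it issues the sequence $\pi$ of Lemma 5 and replaces $B$ by $B\theta$. In either case, we call the end of this step *checkpoint $w$*.
- (c) If the derivation is a refutation, it accepts when the answer is good, and rejects when it is not. Otherwise it appends an arbitrary clause of $P$ to $w$.

Each round is finite, and the choice of a clause is the only nondeterministic step.

We express $M$ by binary clauses in the usual way (cf. [Tär77]). Extend $r$ by three input positions, for the state and the two halves of a one-way infinite tape. A transition from state $a$ to state $b$ that overwrites $x$ by $y$ and moves left changes them from $(a,[Y\mid L],[x\mid R])$ to $(b,L,[Y,y\mid R])$. A move to the right needs two clauses. One changes $(a,L,[x,Y\mid R])$ to $(b,[y\mid L],[Y\mid R])$, and the other changes $(a,L,[x])$ to $(b,[y\mid L],[blank])$. On the registers, each clause acts as the issued instruction (renamed apart), or leaves them unchanged. Add the clauses

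$$A_0\gets r(start,[\,],[blank],G,I,O),\qquad r(accept,\_,\_,\_,\_,\_),$$

where $G,I,O$ are the registers of $V(A_0)$. The resulting program $P_1$ satisfies the assumptions of Lemma 7, which provides $P^*$. It suffices to prove the three claims for $P_1$.

For a ground instance of $A_0$, the derivations of $P_1$ are the computations of $M$, continued as long as the issued instructions are applicable. For $w$ feasible for $A_0$, let $w^*$ be the sequence of clauses of $P_1$ leading to checkpoint $w$, and let $B_w$ be the atom stored there. By Lemma 5 and induction on $w$, the sequence $w^*$ is feasible for a ground atom iff the atom is of the form $B_w\beta$, and then the registers hold $V(B_w)\beta$. So $[A_0]_{w^*}=[B_w]$. If the partial answer for $A_0$ via $w$ is good, then it is $B_w$, and (1) gives

$$[A]_{w^*}=[A]_w. \tag{2}$$

The refutations of $P_1$ come from the accepting computations of $M$. These correspond to the refutations $w$ of $P$ for $A_0$ with good answers, and no instruction is issued after checkpoint $w$. So (2) gives claim 1.

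Under the assumption of claim 2, equality (2) shows that $w^*$ is a node of the LD-tree of $P_1$ with $A$ iff $w$ is a node of that of $P$. The part of the former tree before the first checkpoint is finite. So is the part between a checkpoint and the next ones, including the branches that end there. This gives claim 2.

Without input positions every atom with predicate $p$ is good. The dag computed in step (a) has size linear in the length of $w$, and a round takes polynomial time by Lemma 5. So if the tree of $P$ has $N$ nodes, then that of $P_1$ has $N$ checkpoints, each followed by a part of size polynomial in $N$. □

### 2.3 Completeness

Proposition 3 and Theorem 8 immediately give the following.

**Corollary 9.** These statements are equivalent.

- (a) Some program has the same computed answers as $P$ for every call, and is safe with each call under some selection rule.
- (b) All computed answers of $P$ for $A_0$ are good.
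- (c) The g-tidy program $P^*$ has the same computed answers as $P$ for every call.

If $P$ itself is safe with every call under the Prolog selection rule, then (a)–(c) hold, and $P$ and $P^*$ have finite LD-trees for the same instances of $A_0$.

Making all positions of $p$ output, we obtain a statement with no assumption on $P$.

**Corollary 10.** For every program $P$ and predicate $p$ there is a tidy program of four binary clauses that is occur-check free with every linear instance of $A_0$. For all instances of $A_0$ it has the same computed answers as $P$, and its LD-tree is finite iff that of $P$ is. The size of the tree grows at most polynomially.

No other atom can be added to the linear ones here. Let $A$ contain $X$ twice. Obtain $B$ by replacing one occurrence of $X$ by $f(X)$ and renaming. By Lemma 2, each program with the computed answer $B$ for $A_0$ is unsafe with $A$.

## 3 One recursive clause

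We show that the two recursive clauses of Theorem 8 cannot be reduced to one. The reason is that each failure of a g-tidy derivation has a witness that changes direction along the derivation only a bounded number of times.

### 3.1 Witnesses of failure

Consider a call $D_0$ and g-tidy binary clauses $D_1,\ldots,D_n$, all variable disjoint. We view $D_0$ as a clause body, and give each fact the body $true$, a predicate occurring in no head. We treat the three sequences of an atom $q(g;s;t)$ as terms, with new root symbols $q_G,q_S,q_T$. Let $g_i,s_i,t_i$ be these terms for the head of $D_i$, and $g'_i,s'_i,t'_i$ those for its body. Then $D_1\cdots D_n$ is feasible for $D_0$ iff the set $E$ of the equations

$$G_i:\ g'_i\doteq g_{i+1},\qquad S_i:\ s'_i\doteq s_{i+1},\qquad T_i:\ t_{i+1}\doteq t'_i\qquad(0\le i<n)$$

is unifiable. The orientation of the equations matters below.

An *address* is a finite sequence of positive integers, denoting a position in a term. We define an infinite undirected graph with three kinds of vertices.

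- A *point* $(X,v)$, for each variable $X$ of $D_i$ and each address $v$, has level $2i$.
- A *point* $(Z,v)$, for each $Z\in\{G_i,S_i,T_i\}$ and each address $v$, has level $2i+1$.
- A *label* $(i,f)$, for each function symbol $f$ of $D_i$ (the root symbols included), has level $2i$.

If $X$ occurs at address $u$ in a side of $Z$, then $(X,v)$ is adjacent to $(Z,uv)$, for all $v$. If $f$ occurs at $u$ in the side of $Z$ that comes from $D_i$, then $(i,f)$ is adjacent to $(Z,u)$, and we say that $(Z,u)$ is *marked* by $f$. Each edge joins consecutive levels. A walk is *monotone* if the level only increases or only decreases along it. A **witness** is a walk that joins two labels with distinct symbols and is a concatenation of at most ten monotone walks.

**Lemma 11.** $E$ is unifiable iff there is no witness.

*Proof.* Let $\gamma$ be a ground solution of $E$. Assign to $(X,v)$ the symbol at $v$ in $X\gamma$. Assign to $(Z,v)$ the symbol at $v$ in the common instance of the sides of $Z$. Use a special value where the address is absent. Assign $f$ to $(i,f)$. Adjacent vertices get equal values, so there is no witness.

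Conversely, assume that there is no witness. We construct a solution.

*Sources.* Order the equations as

$$G_0,\ldots,G_{n-1},\ S_0,\ldots,S_{n-1},\ T_{n-1},\ldots,T_0 .$$

If a variable occurs in a right-hand side, choose one occurrence in the first such right-hand side and call it *defining*. Its other occurrences in right-hand sides are *tests*. The right-hand sides coming from $D_i$ are among $g_i,s_i,t'_i$. So by (T1)–(T3), a variable of $D_i$ that has a test is defined in $G_{i-1}$.

Direct some edges as follows. Put $(X,v)\to(Z,uv)$ if the defining occurrence of $X$ is at $u$ in $Z$. Put $(Z,uv)\to(X,v)$ if $X$ occurs at $u$ in the left-hand side of $Z$. Each point has at most one outgoing arrow, and finitely many incoming ones. For a variable $X$ in the left-hand side of $Z$ we have:

- if $Z=G_i$, then $i>0$ and $X$ is defined in $G_{i-1}$, by (T0);
- if $Z=S_i$, then $X$ can be defined only in $G_{i-1}$ or $S_{i-1}$, by (T4);
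- if $Z=T_i$, then $X$ can be defined only in $G_i$, $S_i$ or $T_{i+1}$.

Hence a directed path visits equations in strictly decreasing order, so the lengths of such paths are bounded. Moreover, a directed path first ascends and then descends, where either part may be empty. A path starting at a variable defined in some $G_i$ only descends. The end of the maximal directed path from a point $x$ is the *source* of $x$. Only finitely many points have a given source.

*Demands.* A point *demands* $f$ in two cases: when it is marked by $f$, and when it is $(Z,uv)$, a test of $X$ is at $u$ in $Z$, and the source of $(X,v)$ is marked by $f$. Only finitely many points demand anything.

Suppose that $x$ demands $f$. Then a label with the symbol $f$ is joined to the source of $x$ by at most five monotone walks. In the second case these are an edge to the marked point, the reversed path to $(X,v)$, the edge to $x$, and the two parts of the path from $x$. In the first case three suffice. As there is no witness, points with a common source never demand distinct symbols.

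Let $\lambda(x)$ be the symbol demanded by the points with the same source as $x$, or a fixed constant $c$ if there is none. Then $\lambda$ is constant along arrows, and equals $c$ at all but finitely many points.

*The solution.* For a variable or an equation $h$, build a term $\mathrm{val}(h)$ from the root down, placing $\lambda(h,v)$ at each address $v$ that the symbols above it make present. This term is finite and ground. Let $X\gamma=\mathrm{val}(X)$. We show that $\gamma$ maps both sides of each equation $Z$ to $\mathrm{val}(Z)$.

Marked points demand their marks. So, by induction on the depth, each address of a side of $Z$ is present in $\mathrm{val}(Z)$, and the function symbols agree. It remains to show, for each occurrence of a variable $X$ at $u$ in $Z$, that $\mathrm{val}(X)$ is the subterm of $\mathrm{val}(Z)$ at $u$. For this it suffices that

$$\lambda(Z,uv)=\lambda(X,v)\quad\text{for each address } v \text{ of } \mathrm{val}(X). \tag{3}$$

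If the occurrence is not a test, then the two points are joined by an arrow, and (3) holds. In particular, $\mathrm{val}(G_i)=g'_i\gamma$ for each $i$.

Now let the occurrence be a test. Then $X$ is defined at some $u'$ in some $G_i$, and $(X,v)\to(G_i,u'v)$. By the previous case, $u'v$ is an address of $g'_i\gamma$. If it is the address of a function symbol of $g'_i$, then $(G_i,u'v)$ is marked and has no outgoing arrow. Otherwise an arrow leads on to a point $(Y,v')$, where $Y$ is defined in $G_{i-1}$ and $v'$ is an address of $\mathrm{val}(Y)$. As $g'_0$ is ground, induction on $i$ shows that the source of $(X,v)$ is marked. The mark is $\lambda(X,v)$, and $(Z,uv)$ demands it. So (3) holds. □

### 3.2 Decidability

We use Parikh's theorem [Par66]: the vectors of letter counts of the words accepted by a pushdown automaton form a semilinear set, which can be computed. The semilinear sets are, effectively, those definable in Presburger arithmetic [GS66], which is decidable.

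**Theorem 12.** Given a call $A$ and g-tidy binary clauses $C_1,\ldots,C_k$, one can compute a Presburger formula defining

$$\{(n_1,\ldots,n_k)\mid C_1^{n_1}\cdots C_k^{n_k}\text{ is feasible for }A\}.$$

*Proof.* By Lemma 11, it suffices to express that there is a witness. Put $C_0=A$ and $n=n_1+\cdots+n_k$, and consider the corresponding $D_0,\ldots,D_n$. The *type* of $D_i$ is the index $j$ of the block $C_j^{n_j}$ containing it, and the type of $D_0$ is $0$.

The edges between levels $e-1$ and $e$ form *layer* $e$, for $1\le e\le 2n$. They come from the head of $D_{e/2}$ if $e$ is even, and from the body of $D_{(e-1)/2}$ if $e$ is odd. Give the layer the type of that clause. The types do not decrease with $e$, and the layers of type $j$ form an interval whose ends are Presburger definable from $n_1,\ldots,n_k$.

Now erase the clause numbers $i$ from the graph, keeping only the types. This gives a graph $\Gamma$ that does not depend on $n_1,\ldots,n_k$. Its *clause vertices* are $(j,X,v)$ and $(j,f)$, for the variables and symbols of $C_j$. Its other vertices are $(Z,v)$, for $Z\in\{G,S,T\}$. Each occurrence in the head or the body of $C_j$ contributes edges of type $j$, as before. A step *ascends* if it leaves a clause vertex by a body edge or enters one by a head edge. Otherwise it *descends*.

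A witness can be cut into eleven possibly empty parts, of which the odd ones ascend and the even ones descend. Consider the walks in $\Gamma$ that join two labels with distinct symbols and are cut in this way. Require also that the types do not decrease within an odd part, and do not increase within an even part. Record such a walk by writing the letter $(m,j)$ for each edge of type $j$ in part $m$.

A pushdown automaton accepts exactly these records. It keeps the current address on its stack, with the first element on top, and everything else in its finite control. Crossing an edge pushes or pops the address of an occurrence, and at a label the stack must be empty. By Parikh's theorem, the possible counts $x_{mj}$ of the letters are defined by a computable formula $\Phi$.

We claim that there is a witness iff there exist numbers $x_{mj}$ satisfying $\Phi$ and levels $\ell_0,\ldots,\ell_{11}\in\{0,\ldots,2n\}$ such that

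- $\ell_0$ is even and $\ell_0\le\ell_1\ge\ell_2\le\cdots\le\ell_{11}$;
- $x_{mj}$ is the number of layers of type $j$ between $\ell_{m-1}$ and $\ell_m$.

This is a Presburger condition, as the last number is the size of an intersection of two intervals.

A witness provides such numbers, by erasing the clause numbers. Conversely, take a walk in $\Gamma$ of the above kind with the counts $x_{mj}$. Attach levels to it, starting from $\ell_0$ and adding or subtracting one at each step. Part $m$ has $|\ell_m-\ell_{m-1}|$ edges, so it leads from $\ell_{m-1}$ to $\ell_m$. The types of its edges and the types of the layers it crosses form two sequences that are monotone in the same direction and have the same counts. Hence the sequences are equal. As $\ell_0$ is even, the clause vertices get even levels, so head edges fall into even layers and body edges into odd ones. Thus each step is an edge of the original graph, and the walk is a witness. □

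**Corollary 13.** For a g-tidy binary program with one recursive clause, and a call, it is decidable whether there is a computed answer and whether the LD-tree is finite. The set of the lengths of the refutations is ultimately periodic and can be computed.

*Proof.* A derivation uses each non-recursive clause at most once. The only cycle of the dependency graph is the loop formed by the recursive clause $C$. So the feasible sequences are of the form $wC^nw'$, for finitely many pairs $w,w'$. Apply Theorem 12 to each pair. □

There are programs for which success of a ground atom is undecidable [Tär77], and by Corollary 10 there are tidy ones. A ground atom is a call under every moding. So no g-tidy binary program with one recursive clause has the same computed answers as such a program, and the number two in Theorem 8 is optimal.

For cycle unification, consider a query $A$, a clause $H\gets B$ and a fact $F$. With all positions input, Corollary 13 applies whenever $H$ and $F$ are linear. With all positions output, it applies whenever $A$ and $B$ are linear. Any three of the four atoms include one of these two pairs, so the decidability result of [DLR93] for existence of an answer is a special case.

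### 3.3 Example – the conditions (T1)–(T4) are needed

We show that Theorem 12 fails if any one of (T1)–(T4) is dropped, even for just the query or one non-recursive clause. Enumerating the candidate solutions of Post's correspondence problem in a queue is an idea of [HW93].

Let $(u_1,v_1),\ldots,(u_k,v_k)$ be an instance of Post's problem over $\{1,2\}$. For a word $u$, define a linear term $u[X]$ by $\epsilon[X]=X$, $(1u)[X]=f(u[X],\_,\_)$ and $(2u)[X]=f(\_,u[X],\_)$. Let $d(U,V)$ stand for the term $c(U,V,\ldots,U,V)$ with $2k$ arguments. Take

$$\begin{array}{ll}
A: & p([d(W,W)\mid T],\ T)\\[2pt]
C: & p\big([c(u_1[U_1],v_1[V_1],\ldots,u_k[U_k],v_k[V_k])\mid L],\ \ [d(U_1,V_1),\ldots,d(U_k,V_k)\mid T]\big)\gets p(L,T)\\[2pt]
F: & p([c(f(\_,\_,a),f(\_,\_,b),\_,\ldots,\_)\mid\_],\ \_).
\end{array}$$

The two arguments form a queue. Each use of $C$ removes one element and adds $k$. List the words over $\{1,\ldots,k\}$ breadth first, giving the empty word the number $0$. Let word number $n$ be $i_1\cdots i_m$, and put $u=u_{i_1}\cdots u_{i_m}$ and $v=v_{i_1}\cdots v_{i_m}$. By induction, after $n$ steps the first element of the queue is $d(U,V)$, where $U,V$ are the subterms of $W$ at the addresses $u,v$.

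These steps only require $W$ to have $f$ at some addresses from $\{1,2\}^*$, so they always succeed. The fact requires in addition $f$ at $u$ and at $v$, $a$ at $u3$, and $b$ at $v3$. Hence $C^nF$ is feasible iff $u\ne v$. It is therefore undecidable whether $C^nF$ is feasible for all $n\ge1$. Theorem 12 would decide this. Now:

- with the first position input and the second output, only (T4) fails, for $A$;
- with both positions output, only (T2) fails, for $A$;
- keeping the latter moding, but passing the arguments of $A$ through a clause $e(X,Y)\gets p(X,Y)$ with both positions of $e$ input, only (T3) fails;
- exchanging $A$ with $F$, and the head of $C$ with its body, preserves the equation sets; with both positions input, only (T1) then fails, for the new fact.

The program $\{C,F\}$ with $A$ is occur-check free, as the unifications with $C$ succeed and $F$ is linear (cf. [Apt97, Lemma 7.5]). So Theorem 12 rests on tidiness, and occur-check freeness alone does not imply it.

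## 4 Comments

Several tools used above are known. Interpreting a program on a ground representation goes back to Bowen and Kowalski [BK82]. Describing a failure of unification by a path with matching steps into and out of terms is standard, see for instance [CH05]. For a single binary clause it is related to the weighted graphs of [Dev90]. The counting argument of Theorem 12 follows Ibarra's treatment of reversal-bounded machines [Iba78]. To our knowledge, the new ingredients are the tidy transfer of bindings to a non-ground query (Lemma 5), the reduction to two clauses preserving tidiness (Lemma 7), and the bound on the changes of direction (Lemma 11).

The results have limits. Theorem 8 concerns expressibility and is not a practical transformation. The program $P^*$ has a large arity, uses new function symbols, and still performs the occur-check on encoded terms. We deal only with pure programs, and with classes of queries given by a mode. The restriction to binary clauses in Corollary 13 is essential: the tidy clause $p(X)\gets step(X,Y),p(Y)$, with linear terms in the first positions of the facts for $step$, can run any Turing machine. Corollary 13 does not cover the case of a linear query and a linear fact with an arbitrary clause [Dev90], and we have not determined the complexity of its decision problems.

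**Conclusions.** For atomic queries given by a mode, weak tidiness is complete up to program equivalence. A program that is safe for all such queries under the Prolog selection rule has a weakly tidy version with the same computed answers and the same universal termination. For linear atomic queries every program has a tidy version. Two recursive binary clauses suffice for this. With one, termination and existence of an answer become decidable.

## A Appendix. Proof of Lemma 7

One new clause will apply all the $k$ recursive clauses side by side. The other will move the actual arguments to the clause that is to be used, while the remaining clauses receive dummy arguments.

Rename the clauses of $P_1$ apart. Put $a_l=k\cdot2^l$ for $0\le l<k$, and $N=a_{k-1}$. The differences $a_m-a_l$, for $m\ne l$, are distinct nonzero multiples of $k$. Hence the numbers

$$a_m-a_l+i\qquad(m\ne l,\ 0\le i<k) \tag{4}$$

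are distinct. They lie between $-N$ and $N$, and outside $\{0,\ldots,k-1\}$.

A new predicate $q$ has its arguments grouped into *slots* $-N,\ldots,N$. A slot $\langle F,u\rangle$ consists of a *flag* $F$, in an input position, and a sequence $u$ moded like the arguments of $r$. Let $\bar c$ be such a sequence of constants, and let $d_m$ be a ground instance of $h_m$. The *background* of a slot is $\langle0,d_m\rangle$ if the number of the slot is of the form (4), and $\langle0,\bar c\rangle$ otherwise.

In the first three clauses below, each head slot not mentioned has the flag $0$ and distinct new variables, and each body slot not mentioned holds its background.

- *Entry.* The head is $A_0$. Slot $0$ of the body is $\langle1,e\rangle$.
- *Apply.* For each $l$, slot $a_l$ of the head is $\langle F_l,h_l\rangle$ and slot $l$ of the body is $\langle F_l,b_l\rangle$, where $F_l$ is a new variable.
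- *Exit.* This is a fact, whose slot $N$ is $\langle1,h\rangle$.
- *Shift.* This is $q(Y_{-N},\ldots,Y_{N-1},\langle0,\bar X\rangle)\gets q(\langle0,\bar c\rangle,Y_{-N},\ldots,Y_{N-1})$, where the slots $Y_j$ and the sequence $\bar X$ consist of distinct variables.

Each clause is made of variable disjoint g-tidy pieces and ground terms, so it is g-tidy. Each body variable occurs in the head, so derivations for ground atoms stay ground.

Let $0\le i<k$. A ground atom for $q$ *represents $r(u)$ at $i$* if its slot $i$ is $\langle1,u\rangle$, all other flags are $0$, and the slots outside $\{0,\ldots,k-1\}$ hold their background. Entry produces an atom that represents, at $0$, the atom produced by the first clause of $P_1$.

Start from an atom representing $r(u)$ at $i$. Shift can be used at most $N-i$ times in a row, and any such number of uses is possible. Exit can be used only after exactly $N-i$ shifts, and then iff $u$ is an instance of $h$. Because of the flag $1$, Apply can be used only after $a_l-i$ shifts, for some $l$. At that point each slot $a_m$ with $m\ne l$ holds the former contents of slot $a_m-a_l+i$, that is $\langle0,d_m\rangle$, which matches $\langle F_m,h_m\rangle$. So Apply can be used iff $u$ is an instance of $h_l$. The result represents, at $l$, the resolvent of $r(u)$ with the $l$-th recursive clause.

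Thus the sequence of clauses of $P_1$ consisting of its first clause and the recursive clauses $l_1,\ldots,l_n$ corresponds to

$$\text{Entry}\ \ \text{Shift}^{\,a_{l_1}}\ \text{Apply}\ \ \text{Shift}^{\,a_{l_2}-l_1}\ \text{Apply}\ \cdots\ \text{Shift}^{\,a_{l_n}-l_{n-1}}\ \text{Apply}.$$

A final use of the fact corresponds to $\text{Shift}^{\,N-l_n}\,\text{Exit}$, where $l_0=0$. Corresponding sequences are feasible for the same ground instances of $A_0$. By (1), they are feasible for the same arbitrary instances, with the same partial answers. Every other nonempty feasible sequence of the new program extends one of these by at most $N$ shifts, and is not a refutation. The lemma follows. □
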